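# Conformal Classification with Individually Selected Groups: One Logarithm per Attribute

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the cost of letting every test point use its own sensitive attributes in group-conditional conformal prediction. If each individual may be calibrated on any $J$ out of $K$ attributes, a union bound inflates the miscoverage level $\alpha$ by a factor of order $K^J$. We show that, for independent attributes, $K$ disappears. The large-sample worst case over all selection rules is exactly $\alpha\log(e/\alpha)$ for $J=1$, and it is $(1+o(1))\,\alpha\log^J(1/\alpha)/J!$ for every fixed $J$ as $\alpha\to0$. For dependent attributes, an entropic measure of dependence takes the place of $K$, and it enters with the optimal power. The same analysis shows that individual selection by a priority list achieves exact adaptive equalized coverage while retaining a share of the calibration data that does not deteriorate with $K$. The main tool is a sharp inequality for decision lists, which also yields the optimal exponent in decision list compression.

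## 1 Introduction

### 1.1 Fairness, Efficiency, and the Choice of a Reference Group

A conformal prediction set compares a new individual with a reference group. Comparing everyone with the whole population can leave minorities poorly covered. Comparing people only with those who share all their sensitive attributes leaves too little data. Zhou and Sesia [1] proposed a compromise, Adaptively Fair Conformal Prediction (AFCP), which looks for the attribute most in need of protection and calibrates on it.

Their notion of coverage allows the selected attribute to depend on the test point. Their algorithm makes little use of this freedom: as they observe, it tends to select the same attribute for everyone. Yet one patient may be poorly served by a model because of age, and another because of region. This suggests a question.

*What does it cost to select the attributes separately for each individual?*

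Two costs are possible. If calibration follows selection, the people assigned to a group may be a tiny part of it, so that few calibration points remain. If selection follows calibration, the rule may send each person to a prediction set that misses their label. Both costs appear to grow with the number of available choices. We show that both are controlled by a single inequality in which that number does not appear.

### 1.2 Background on Conformal Inference with Equalized Coverage

Let $(X_i,Y_i)$, $i\in[n+1]$, be i.i.d. copies of $(X,Y)$, with the last pair serving as the test point. A pre-trained model supplies a score $S=s(X,Y)$, which is large for implausible labels. The features determine $K$ finite-valued attributes $V=(V_1,\dots,V_K)$, with law $\mu$. We write $V^i$ and $S_i$ for the attributes and score of observation $i$. All logarithms are natural unless indicated.

A *group* is a pair $g=(A,v)$, with $A\subseteq[K]$, such that the event $\{V_A=v\}$ has probability $\mu(g)>0$. We write this event as $V\in g$ and call $|g|=|A|$ the *order* of the group. The whole population is the group of order zero.

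For calibration indices $\mathcal I\subseteq[n]$, the conformal prediction set is

$$
\hat C_{\mathcal I}=\left\{y:\ \frac{1+|\{i\in\mathcal I: S_i\ge s(X_{n+1},y)\}|}{1+|\mathcal I|}>\alpha\right\}. \tag{1}
$$

Let $\mathcal I(A)=\{i\in[n]:V^i_A=V^{n+1}_A\}$. For fixed $A$, the set $\hat C_{\mathcal I(A)}$ has coverage at least $1-\alpha$ given $V_A^{n+1}$ [2, 3]. *Adaptive equalized coverage* [1] asks for the same property when the attributes $\hat A$ are selected:

$$
\mathbb P\big[Y_{n+1}\in\hat C\mid \hat A,\ V^{n+1}_{\hat A}\big]\ge1-\alpha. \tag{2}
$$

### 1.3 Preview of Our Contributions: One Logarithm per Attribute

Suppose for now that the attributes are independent. Their distributions, and their relation to the score, are arbitrary.

First, rank the groups in any order and assign each individual to the first group that contains them. Calibrating among individuals with the same assignment gives (2). We prove that, in geometric mean, an individual retains at least a fraction $e^{-J}$ of their group as potential calibration data, if all groups have order at most $J$. This bound is optimal.

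Second, compute all the sets $\hat C_{\mathcal I(A)}$ with $|A|\le J$, and report any one of them, even the smallest. With large calibration groups, the worst-case miscoverage lies between

$$
\alpha\sum_{j=0}^J\frac{\log^j(1/\alpha)}{j!}
\qquad\text{and}\qquad
\alpha\left(\frac{e\log(1/\alpha)}{J}\right)^{J},
$$

provided $J\le\log(1/\alpha)$. We prove that the left expression is exact for $J=1$, and asymptotically exact for every fixed $J$ as $\alpha\to0$.

### 1.4 Table of Contents

Section 2 describes the two procedures and states the main results. Section 3 evaluates the bounds numerically, and Section 4 discusses their limitations. Appendix A1 gives two extensions. Appendix A2 contains the proofs.

### 1.5 Related Works

Coverage over a fixed family of overlapping groups is studied in [4, 5], and recent alternatives to AFCP construct groups from data [6, 7]. Jin and Ren [8] obtain exact coverage after very general selection rules by calibrating on a reference subset. The validity of our first procedure is a simple instance of that principle and of Mondrian calibration [2]. Our contribution is the bound on the size of the reference subset. Priority lists of groups have also been used in multi-group learning [9, 10].

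The closest statistical work is by Hegazy et al. [11], who select among $N$ conformal sets separately at each test point. They control coverage through randomization. For deterministic selection of the smallest set their bound is $N\alpha$, which they show is unavoidable for unrelated sets. We exploit the fact that the sets in (1) share one score. To our knowledge, no bound free of $N$ was known for this problem.

The closest mathematical work is by Lovett, Wu and Zhang [12]. They prove that a decision list of width $J$ on uniform bits can be $\varepsilon$-approximated using $(2+J^{-1}\log(1/\varepsilon))^{O(J)}$ of its rules. We borrow their idea of restricting a random subset of the variables and identifying the first satisfied rule. Where they use hypercontractivity, we use Shearer's inequality [13] and its extension through entropic independence [14]. This gives exact constants, covers arbitrary alphabets, and reduces the exponent $O(J)$ to $J$.

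Our asymptotic result combines the skew Bollobás inequality [15] with a lemma in the spirit of hypergraph containers [16]. The proof of that lemma adapts the pinning argument of [17] to a conditioned Poisson process, of the kind used in [18].

## 2 Method

### 2.1 Measuring Dependence among the Attributes

Let $\mu^g$ be the law of $V$ given $V\in g$. The *dependence index* of $\mu$ is the smallest $\kappa\ge1$ such that

$$
\sum_{k=1}^K \mathrm{KL}(\nu_k\,\|\,\mu^g_k)\le\kappa\,\mathrm{KL}(\nu\,\|\,\mu^g) \tag{3}
$$

for every group $g$ and every law $\nu\ll\mu^g$. Subscripts denote marginals. This is the entropic independence condition of [14], imposed on all conditional laws. It involves neither the labels nor the model.

Independent attributes have $\kappa=1$, by superadditivity of relative entropy. The converse also holds: taking $\nu=\mu^g(\cdot\mid V_k=v)$ shows that, when $\kappa=1$, fixing one more attribute never changes the law of another.

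If the attributes form independent blocks of size at most $b$, with arbitrary dependence inside each block, then $\kappa\le b$. Indeed, each term on the left of (3) is at most the divergence of its block. In particular, $\kappa\le K$ always.

### 2.2 Selecting by Priority, Then Calibrating

A *priority list* is a sequence of distinct groups that includes the whole population. For example, one may rank groups from worst to best by their coverage on a separate data set. Let $G(V)$ be the first listed group that contains $V$.

> **Algorithm 1. Conformal prediction with a priority list.**
>
> 1. **Input:** calibration data, test features, score, level $\alpha$, and a priority list chosen independently of the calibration and test data.
> 2. Find the assigned group $G(V^{n+1})=(\hat A,V^{n+1}_{\hat A})$.
> 3. Set $\mathcal I=\{i\in[n]:G(V^i)=G(V^{n+1})\}$.
> 4. **Output:** the attributes $\hat A$ and the set $\hat C_{\mathcal I}$.

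This is Mondrian calibration on the partition defined by $G$, so it satisfies (2) for every distribution [2]. Its efficiency depends on the *retention*

$$
R_g=\mathbb P[G(V)=g\mid V\in g].
$$

An individual assigned to $g$ has on average $n\mu(g)R_g$ calibration points, instead of $n\mu(g)$. A general selection rule can have very poor retention. For instance, choosing $J$ attributes uniformly at random retains a fraction $1/\binom KJ$. The following result shows that priority lists behave much better.

**Theorem 1.** *Suppose $\mu$ has dependence index at most $\kappa$. For every priority list and every $\theta\in(0,1]$,*

$$
\sum_g \mu(g)\,(\theta/\kappa)^{|g|}\,R_g^{\theta}\le1. \tag{4}
$$

*Writing $R=R_{G(V)}$, the following also hold.*

*(a) If all listed groups have order at most $J$, where $J\ge1$, then*
$$
\mathbb P[R\le r]\le r\left(\frac{e\kappa\log(1/r)}{J}\right)^J\qquad\text{for } 0<r\le e^{-J}.
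$$

*(b) For independent attributes, $\mathbb E\log(1/R)\le\mathbb E|G(V)|$.*

*(c) For every $J\ge 1$ and $\theta$, there are independent attributes and lists of maximal order $J$ for which the groups of order $J$ contribute arbitrarily close to $1$ in (4), and $\mathbb E\log(1/R)$ is arbitrarily close to $J$.*

### 2.3 Calibrating, Then Selecting Freely

Now suppose that every group is calibrated on all its members, and that an arbitrary rule chooses among the resulting sets. For a given test point these sets are nested, so the worst rule reports the smallest one.

We first treat the population version of (1). Define

$$
p_g(s)=\mathbb P[S\ge s\mid V\in g],\qquad p_A=p_{(A,V_A)}(S).
$$

The set based on $A$ misses the true label when $p_A\le\alpha$. The worst-case miscoverage is therefore

$$
W_{J,\kappa}(\alpha)=\sup\ \mathbb P\Big[\min_{|A|\le J}p_A\le\alpha\Big],
$$

where the supremum runs over all $K$ and all laws of $(V,S)$ with dependence index at most $\kappa$. As in AFCP, selecting no attribute is allowed.

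**Theorem 2.** *Let $\alpha\in(0,1)$, $\ell=\log(1/\alpha)$ and $J\ge1$.*

*(a) If $J\le\ell$, then $W_{J,\kappa}(\alpha)\le\alpha\,(e\kappa\ell/J)^J$.*

*(b) We have $W_{J,1}(\alpha)\ge\alpha\sum_{j=0}^J\ell^j/j!$. For every integer $\kappa\ge1$ with $\kappa^J\alpha<1$,*
$$
W_{J,\kappa}(\alpha)\ge\alpha\,\kappa^J(\ell-J\log\kappa)^J/J!.
$$

*(c) For $J=1$ and exactly $K$ independent attributes, the largest possible miscoverage is*
$$
\alpha\big[1+K(1-\alpha^{1/K})\big].
$$
*Consequently, $W_{1,1}(\alpha)=\alpha(1+\ell)$.*

*(d) For every fixed $J$, $W_{J,1}(\alpha)=(1+o(1))\,\alpha\,\ell^J/J!$ as $\alpha\to0$.*

For independent attributes, Stirling's formula shows that the bounds in (a) and (b) differ by a factor of at most $e\sqrt J$. They also locate a sharp threshold. As $\alpha\to0$, the worst-case miscoverage tends to zero if $J\le(1-\varepsilon)\ell$, and to one if $J\ge(1+\varepsilon)\ell$. The second assertion holds because the first bound in (b) equals $\mathbb P[\mathrm{Poisson}(\ell)\le J]$. Thus about $\log(1/\alpha)$ attributes can be chosen freely for each person, however many are available. Part (b) also shows that the factor $\kappa^J$ is necessary.

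In finite samples, $K$ affects only the size that a group needs in order to be eligible.

**Theorem 3.** *Suppose $\mu$ has dependence index at most $\kappa$, and fix $m\in[n]$. Let $\hat A$ be any selection satisfying $|\hat A|\le J$ and $|\mathcal I(\hat A)|\ge m$. It may depend on all the data, including the labels. Then, for every $\beta\in(\alpha,1)$,*

$$
\mathbb P\big[Y_{n+1}\notin\hat C_{\mathcal I(\hat A)}\big]\le W_{J,\kappa}(\beta)+(K+1)^J\exp\left(-\frac{m(\beta-\alpha)^2}{2\beta}\right).
$$

Some dependence of $m$ on $K$ is necessary. Take fair binary attributes independent of a continuous score, fix $n\ge m\ge1/\alpha$, and let $K\to\infty$. With probability tending to one, some attribute groups the test point with exactly the $m$ lowest calibration scores. Selecting it gives coverage at most $m/(n+1)+o(1)$.

## 3 Numerical Illustrations

The values in this section are evaluations of Theorem 2 for independent attributes; no simulations are involved. For $J=1$ and $\alpha=0.1$, the population miscoverage bounds are as follows.

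| Number of attributes $K$ | 1 | 3 | 5 | 8 | $\infty$ |
|---|---|---|---|---|---|
| Union bound | 0.20 | 0.40 | 0.60 | 0.90 | 1 |
| Exact worst case | 0.19 | 0.26 | 0.28 | 0.30 | 0.33 |

Free selection therefore needs a correction, but one correction works for all $K$. Since $0.02(1+\log50)<0.1$, calibrating each group at 98% and reporting each person's smallest set gives population coverage above 90%. With $K=99$, a Bonferroni correction would require 99.9%.

For $J=2$ and $\alpha=0.001$, the worst case over all $K$ lies between $0.031$ and $0.089$. The union bound is already vacuous at $K=45$.

## 4 Discussion

The cost of selecting groups individually is governed by how many attributes are used at once and by how strongly the attributes depend on each other. The number of candidate attributes enters only through estimation error.

The two procedures offer different guarantees. Algorithm 1 is valid conditional on assignment to a group, which is not the same as membership in that group. Free selection controls only overall coverage. Moreover, using Theorem 3 to set a nominal level requires a bound on $\kappa$. Without such a bound, one can recalibrate the smallest p-value as a new score. Our results then describe how far the level may have to fall.

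We have not determined $W_{J,1}(\alpha)$ exactly when $J\ge2$ and $\alpha$ is fixed. We conjecture that the first bound in Theorem 2(b) is always an equality. Equivalently, $\min_{|A|\le J}p_A$ would stochastically dominate a product of $J+1$ independent uniform variables. Estimating $\kappa$ from unlabeled data and evaluating priority lists empirically are further directions for future work.

## A1 Extensions

The cap on the number of selected attributes can be replaced by a constant penalty per attribute.

**Corollary A1.** *If $\mu$ has dependence index at most $\kappa$, then for every $\alpha\in(0,1)$,*

$$
\mathbb P\Big[\min_{A\subseteq[K]}(2\kappa)^{|A|}\sqrt{p_A}\le\alpha\Big]\le\alpha.
$$

The second extension sharpens the main theorem of [12].

**Corollary A2.** *Let $\mu$ be uniform on $\{0,1\}^K$ and let $\varepsilon\in(0,1)$. Every priority list of groups of order at most $J$ has a sublist with at most*

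$$
1+\Big[2e^2\Big(2+\tfrac1J\log\tfrac1\varepsilon\Big)\Big]^J
$$

*groups that makes the same assignment with probability at least $1-\varepsilon$.*

The threshold example in [12] shows that the exponent $J$ is optimal. Take the largest $K$ with $2^{-K}>\varepsilon$, and list all groups $\{V_A=\mathbf 1\}$ of order $J\le K$. None of these $\binom KJ\ge(K/J)^J$ groups can be removed.

## A2 Mathematical Proofs

We repeatedly use the fact that, if $\nu(E)=1$, then $\pi(E)\ge\exp\{-\mathrm{KL}(\nu\|\pi)\}$.

### A2.1 The Retention Inequality

For a set $E$ of attribute vectors, let $E_T$ denote its projection on the coordinates in $T$. The first lemma is a version of the local-to-global argument in [14], which we prove for completeness.

**Lemma A1.** *Assume (3), and let $T$ contain each $k\in[K]$ independently with probability $t\in(0,1]$. For every group $g$ and every $E\subseteq g$,*

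$$
\mathbb E_T\big[\mu^g_T(E_T)\big]\ge\mu^g(E)^{\kappa t}.
$$

*Proof.* We may assume $\mu^g(E)>0$. Define

$$
\nu=\mu^g(\cdot\mid E),\qquad d(T)=\mathrm{KL}(\nu_T\|\mu_T^g),\qquad f(t)=\mathbb E\,d(T).
$$

Then $f(0)=0$ and $f(1)=-\log\mu^g(E)$. Apply (3) after further conditioning on $V_T$, and average over $V_T\sim\nu_T$. The chain rule gives

$$
\sum_{k\notin T}\big[d(T\cup\{k\})-d(T)\big]\le\kappa\,[f(1)-d(T)].
$$

The expectation of the left side is $(1-t)f'(t)$. Hence $[f(1)-f(t)]/(1-t)^\kappa$ is nondecreasing on $[0,1)$, and

$$
f(t)\le[1-(1-t)^\kappa]f(1)\le\kappa tf(1).
$$

Since $\nu_T(E_T)=1$, we have $\mu_T^g(E_T)\ge e^{-d(T)}$. Jensen's inequality completes the proof. ∎

**Proof of Theorem 1.** Draw $T$ as in Lemma A1 with $t=\theta/\kappa$, independently of $V$. For a listed group $g=(A,v)$, let $E^g$ be the set of attribute vectors assigned to $g$. Define the event

$$
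F_g=\{A\subseteq T,\ V\in g,\ V_T\in E^g_T\}.
$$

These events are disjoint. To see this, suppose that $F_g$ and $F_{g'}$ both occur, where $g'=(A',v')$ precedes $g$. Some $w\in E^g$ agrees with $V$ on $T$. Since $A'\subseteq T$ and $V\in g'$, we get $w\in g'$. This contradicts the assignment of $w$ to $g$.

The coordinates in $A$ are constant on $g$, so $\mu^g_T(E^g_T)$ depends only on $T\setminus A$. Lemma A1 therefore gives

$$
\mathbb P[F_g]=t^{|g|}\mu(g)\,\mathbb E_T\big[\mu_T^g(E_T^g)\big]\ge t^{|g|}\mu(g)R_g^{\theta}.
$$

Summing over $g$ proves (4).

*(a)* Define $\Phi(r)=\sum_g\mu(g)\min\{R_g,r\}$. Since $\min\{R_g,r\}\le R_g^\theta r^{1-\theta}$, inequality (4) gives

$$
\mathbb P[R\le r]=\sum_{g:R_g\le r}\mu(g)R_g\le\Phi(r)\le r^{1-\theta}(\kappa/\theta)^J. \tag{A1}
$$

Choosing $\theta=J/\log(1/r)$ yields

$$
\Phi(r)\le r\,\big(e\kappa\log(1/r)/J\big)^J,\qquad 0<r\le e^{-J}. \tag{A2}
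$$

*(b)* For $\kappa=1$, inequality (4) reads $\mathbb E[\theta^{|G|}R^{\theta-1}]\le1$. By Jensen's inequality,

$$
(1-\theta)\,\mathbb E\log(1/R)\le\log(1/\theta)\,\mathbb E|G|.
$$

Divide by $1-\theta$ and let $\theta\uparrow1$.

*(c)* Take i.i.d. Bernoulli$(\rho)$ attributes. List the groups $\{V_A=\mathbf 1\}$ with $|A|=J$ by increasing $\max A$, followed by the whole population. An individual with at least $J$ ones is assigned the positions of their first $J$ ones. Thus $R_g=(1-\rho)^{\max A-J}$.

As $K\to\infty$, the contribution of these groups to (4) tends to

$$
(\rho\theta)^J\sum_{i\ge0}\binom{i+J-1}{J-1}(1-\rho)^{\theta i}=\left(\frac{\rho\theta}{1-(1-\rho)^\theta}\right)^J.
$$

Their contribution to $\mathbb E\log(1/R)$ tends to $-J(1-\rho)\log(1-\rho)/\rho$, by the formula for a negative binomial mean. As $\rho\to0$, these two limits tend to $1$ and $J$. ∎

### A2.2 Coverage under Free Selection

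The next lemma reduces arbitrary selection to selection by priority.

**Lemma A2.** *Consider a family of groups that includes the whole population, with levels $\alpha_g$. It can be ordered into a priority list such that*

$$
\mathbb P\big[p_g(S)\le\alpha_g\text{ for some listed }g\ni V\big]\le\sum_g\mu(g)\min\{R_g,\alpha_g\}.
$$

*Proof.* The sets $I_g=\{s:p_g(s)\le\alpha_g\}$ are upper half-lines, so they are nested. List the groups from the largest $I_g$ to the smallest. The event in the lemma then equals $\{S\in I_{G(V)}\}$. Each probability $\mathbb P[G(V)=g,\ S\in I_g]$ is at most $\mu(g)R_g$. It is also at most $\mu(g)\alpha_g$, because $p_g(S)$ is a valid p-value given $V\in g$. ∎

**Proof of Theorem 2(a).** Apply Lemma A2 to all groups of order at most $J$, with $\alpha_g=\alpha$, and use (A2). ∎

**Proof of Theorem 2(b).** Take $K>J$ i.i.d. Bernoulli$(\rho)$ attributes with $(1-\rho)^{K-J}=\alpha$, and let $S=-\sum_kV_k$. If the set $A$ of an individual's ones has size at most $J$, then $p_A=(1-\rho)^{K-|A|}\le\alpha$. The miscoverage is thus at least $\mathbb P[\mathrm{Bin}(K,\rho)\le J]$. Since $K\rho\to\ell$, the first bound follows by letting $K\to\infty$.

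For the second bound, take independent variables $Z_1,\dots,Z_N$. Each is zero with probability $1-\rho$, and is otherwise uniform on $[M]$. Choose $\rho$ so that $(1-\rho)^{N-J}=\kappa^J\alpha$, and let $S=-\sum_jZ_j$.

Attach $\kappa$ attributes to each $Z_j$. For $i=0,\dots,\kappa-1$, the $i$-th attribute takes a special value if $Z_j=0$, and equals $\lfloor(Z_j-i)/\kappa\rfloor$ otherwise. The dependence index is at most $\kappa$. Every window $\{z,\dots,z+\kappa-1\}\subseteq[M]$ is a level set of one of these attributes.

Consider an individual with exactly $J$ nonzero values $Z_j$, all at most $M-\kappa+1$. The windows starting at these values define a group of order $J$. A member of this group scores at least as high as the individual only if their two vectors $Z$ coincide. The p-value is therefore $\kappa^{-J}(1-\rho)^{N-J}=\alpha$.

As $M,N\to\infty$, the probability of such an individual tends to $\mathbb P[\mathrm{Poisson}(\ell-J\log\kappa)=J]$. This is the stated bound. ∎

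**Proof of Theorem 2(c).** By Lemma A2, it suffices to bound $\Phi(\alpha)$ for a list of groups of order at most one. Suppose that $r$ groups precede the whole population. Groups that follow it have zero retention.

For $0\le i\le r$, let $u_k(i)$ be the probability that $V_k$ takes none of the values specified for it by the first $i$ groups. These groups have total probability $\sum_k(1-u_k(i))$. By independence, they leave probability $\prod_ku_k(i)$ unassigned. Hence

$$
\Phi(\alpha)\le\alpha\sum_k(1-u_k)+\prod_ku_k \tag{A3}
$$

at each point $u=u(i)$. Consecutive points differ in one coordinate, and the right side is affine in each coordinate. So (A3) holds along the polygonal path through these points.

If $\prod_ku_k(r)\le\alpha$, choose a point on the path where the product equals $\alpha$. Otherwise take $u=u(r)$, and note that the whole population contributes exactly $\alpha$ to $\Phi(\alpha)$. In both cases,

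$$
\Phi(\alpha)\le\alpha+\alpha\sum_k(1-u_k)\quad\text{for some $u$ with }\prod_ku_k\ge\alpha.
$$

The AM–GM inequality gives $\sum_ku_k\ge K\alpha^{1/K}$, which proves the upper bound.

For equality, take i.i.d. Bernoulli$(\rho)$ attributes with $\rho=1-\alpha^{1/K}$. Let $S=U-\sum_kV_k$, where $U$ is independent and uniform on $(0,1)$. The event $\{V=0\}$ has probability $\alpha$, and $p_\emptyset\le\alpha$ on it. Each event $\{V_k=1,\ p_{\{k\}}\le\alpha\}$ has probability $\rho\alpha$. On this event, almost surely $V_k$ is the only nonzero attribute, because $(1-\rho)^{K-1}\ge\alpha$. The $K+1$ events are thus disjoint up to null sets, and their total probability is $\alpha+K\rho\alpha$.

Finally, $K(1-e^{-\ell/K})$ increases to $\ell$. ∎

**Proof of Theorem 3.** With probability at least $1-W_{J,\kappa}(\beta)$, the test point has $p_A>\beta$ for all $|A|\le J$. Condition on such a test point, fix $A$, and condition on $|\mathcal I(A)|=n'\ge m$.

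The number of scores in $\mathcal I(A)$ that are at least $S_{n+1}$ is $\mathrm{Bin}(n',p_A)$. By (1), a miss requires this number to be at most $\alpha n'$. Chernoff's inequality bounds the probability of this by $\exp\{-m(\beta-\alpha)^2/(2\beta)\}$. Summing over the at most $(K+1)^J$ choices of $A$ gives the result. ∎

### A2.3 The Exact Leading Constant

We use the skew Bollobás inequality [15]. Suppose finite sets $A_i,B_i$, for $i\in[N]$, satisfy $|A_i|\le J$, $|B_i|\le b$, $A_i\cap B_i=\emptyset$, and $A_i\cap B_j\ne\emptyset$ for $i<j$. Then $N\le\binom{J+b}{J}$.

The following lemma will supply the sets $B_i$. Let $\Omega$ be a finite set with weights $\lambda_a>0$, and write $\lambda(B)=\sum_{a\in B}\lambda_a$. Run independent Poisson processes with rates $\lambda_a$, and let $\eta_t$ be the set of elements that have arrived by time $t$. Define $\psi(r)=r\log r-r+1$ on $[0,1]$, and

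$$
c_\delta=\frac{1+\delta}{(1-2\delta)\psi(\delta)}.
$$

Note that $c_\delta\to1$ as $\delta\to0$.

**Lemma A3.** *Let $\mathcal E\subseteq2^\Omega$ be closed under taking subsets, with $\mathbb P[\eta_1\in\mathcal E]\ge e^{-\ell}$ for some $\ell>0$. For $0<\delta\le1/4$ and $0<\theta\le\delta^2$, there is a set $B\subseteq\Omega$ such that*

$$
\lambda(B)\le c_\delta\,\ell,\qquad \mathbb P[\eta_\theta\setminus B\notin\mathcal E]\le4\ell\theta^2/\delta^4.
$$

*Proof.* Let $\mathbb Q$ be the law of the processes on $[0,1]$ conditional on $\eta_1\in\mathcal E$, and let $\mathcal F_t$ be their natural filtration. Put $u_t(T)=\mathbb P[T\cup\eta_{1-t}\in\mathcal E]$. By Doob's transform, element $a$ arrives under $\mathbb Q$ with intensity $\lambda_ar_{t-}(a)$, where

$$
r_t(a)=\frac{u_t(\eta_t\cup\{a\})}{u_t(\eta_t)}=\mathbb Q\big[\eta_1\cup\{a\}\in\mathcal E\mid\mathcal F_t\big].
$$

The second equality uses closure under subsets. It shows that $r_t(a)$ is a $\mathbb Q$-martingale with values in $[0,1]$.

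By the likelihood formula for point processes [19, Chapter VI], the relative entropy of these arrivals with respect to Poisson processes with constant rates $\lambda_aw_a$ is

$$
\mathbb E_{\mathbb Q}\int\sum_a\lambda_a\Big[r_s(a)\log\frac{r_s(a)}{w_a}-r_s(a)+w_a\Big]ds. \tag{A4}
$$

Set $\Sigma_t=\sum_a\lambda_a\psi(r_t(a))$ and $D(t)=\mathbb E_{\mathbb Q}\Sigma_t$. Taking $w=1$ in (A4) gives

$$
\int_0^1D(t)\,dt=-\log\mathbb P[\eta_1\in\mathcal E]\le\ell.
$$

The function $D$ is nonnegative, and it is nondecreasing because $\psi$ is convex. Therefore $D(2\delta)\le\ell/(1-2\delta)\le2\ell$.

Put $h=\theta/\delta\le\delta$. The interval $[0,2\delta]$ contains at least $\delta/h$ non-overlapping intervals of length $h$. One of them, $[t,t+h]$, satisfies $D(t+h)-D(t)\le2\ell h/\delta$.

Given $\mathcal F_t$, let $H$ be the relative entropy of the arrivals during $(t,t+h]$ with respect to Poisson processes with the frozen rates $\lambda_ar_t(a)$. Zero rates cause no difficulty, since a nonnegative martingale stays at zero. With $w=r_t$, the bracket in (A4) equals

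$$
\psi(r_s)-\psi(r_t)-\psi'(r_t)(r_s-r_t).
$$

The last term has conditional mean zero, so

$$
\mathbb E_{\mathbb Q}H=\int_t^{t+h}[D(s)-D(t)]\,ds\le\frac{2\ell h^2}{\delta}=\frac{2\ell\theta^2}{\delta^3}.
$$

Since $1/(1+\delta)+\delta/2<1$, Markov's inequality shows that some history up to time $t$ satisfies both

$$
\Sigma_t\le\frac{(1+\delta)\ell}{1-2\delta}
\qquad\text{and}\qquad
H\le\frac{4\ell\theta^2}{\delta^4}.
$$

Fix this history and define $B=\{a:r_t(a)<\delta\}$. As $\psi$ is decreasing, $\lambda(B)\le\Sigma_t/\psi(\delta)\le c_\delta\ell$.

Under $\mathbb Q$, the set of elements arriving during $(t,t+h]$ always belongs to $\mathcal E$. Under the frozen rates, it therefore belongs to $\mathcal E$ with probability at least $e^{-H}\ge1-H$. The latter random set stochastically contains $\eta_\theta\setminus B$, because $h\lambda_ar_t(a)\ge\theta\lambda_a$ for $a\notin B$. Closure under subsets completes the proof. ∎

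**Proof of Theorem 2(d).** The lower bound follows from part (b). For the upper bound, define

$$
M(\ell)=\sup\sum_{g:\,R_g\ge e^{-\ell}}\mu(g),
$$

where the supremum runs over all independent attributes and all lists of groups of order at most $J$. We first show that

$$
\limsup_{\ell\to\infty}\frac{M(\ell)}{\ell^J}\le\frac1{J!}. \tag{A5}
$$

*Step 1: passing to Poisson processes.* Let $\Omega$ consist of the pairs $(k,v)$ with $\lambda_{(k,v)}=\mathbb P[V_k=v]>0$. Identify a group with its set of pairs, so that $\mu(g)=\prod_{a\in g}\lambda_a$.

Fix $g$ with $R_g\ge e^{-\ell}$. Let $\Omega_g$ contain the pairs whose attributes are not used by $g$, and define

$$
\mathcal E_g=\{T\subseteq\Omega_g:\ T\cup g\text{ contains no group listed before }g\}.
$$

This family is closed under subsets. The random set formed by the pairs $(k,V_k)$ in $\Omega_g$ belongs to it with probability $R_g$.

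Now replace the single pair $(k,V_k)$ by all pairs of attribute $k$ that lie in $\eta_1$, one attribute at a time. At each replacement, condition on the pairs of the other attributes. If these already violate $\mathcal E_g$, nothing changes. Otherwise, because a group uses each attribute at most once, membership in $\mathcal E_g$ amounts to avoiding some set $F$ of pairs of attribute $k$. Its probability changes from $1-\lambda(F)$ to $e^{-\lambda(F)}$, which is no smaller. Thus

$$
\mathbb P[\eta_1\cap\Omega_g\in\mathcal E_g]\ge e^{-\ell}.
$$

*Step 2: counting groups in a sparse sample.* Fix $\delta\in(0,1/4]$ and $\tau>0$. Put $\theta=\tau/\ell$ and $b=\lceil(1+\delta)c_\delta\tau\rceil$, and take $\ell$ large enough that $\theta\le\delta^2$.

Apply Lemma A3 to $\mathcal E_g$. Add to the resulting set all pairs outside $\Omega_g\cup g$, and call the enlarged set $B_g$. Then $B_g\cap g=\emptyset$ and $\lambda(B_g)\le c_\delta\ell+J$.

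Call such a group $g$ *exposed* if

- $g\subseteq\eta_\theta$;
- $|\eta_\theta\cap B_g|\le b$;
- $\eta_\theta\setminus B_g$ contains no group listed before $g$.

If $g'$ precedes $g$ and both are exposed, then $g'$ meets $\eta_\theta\cap B_g$. The pairs $(g,\ \eta_\theta\cap B_g)$, taken in list order, therefore satisfy the hypotheses of the skew Bollobás inequality. So at most $\binom{J+b}{J}$ groups are exposed.

*Step 3: taking expectations.* Since $\lambda_a\le1$, concavity gives

$$
\mathbb P[g\subseteq\eta_\theta]=\prod_{a\in g}(1-e^{-\theta\lambda_a})\ge(1-e^{-\theta})^J\mu(g).
$$

Given this event, the other two conditions involve only pairs outside $g$, whose law is unchanged. Hence

$$
\mathbb P[g\text{ is exposed}]\ge(1-e^{-\theta})^J\mu(g)\left(\mathbb P[\mathrm{Poisson}(c_\delta\tau+J\theta)\le b]-\frac{4\tau^2}{\ell\delta^4}\right).
$$

Sum over $g$ and use Step 2. The bounds are uniform over lists and attribute laws, so

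$$
\limsup_{\ell\to\infty}\frac{M(\ell)}{\ell^J}\le\frac{\binom{J+b}{J}}{\tau^J\,\mathbb P[\mathrm{Poisson}(c_\delta\tau)\le b]}.
$$

As $\tau\to\infty$, the right side tends to $[(1+\delta)c_\delta]^J/J!$. Letting $\delta\to0$ proves (A5).

*Step 4: returning to miscoverage.* Let $\ell=\log(1/\alpha)$ and $\ell'=\ell+\log\ell$. Split the groups according to whether $R_g\ge e^{-\ell'}$. By (A2) and (A5),

$$
\Phi(\alpha)\le\alpha M(\ell')+\Phi(e^{-\ell'})\le(1+o(1))\,\alpha\frac{\ell^J}{J!}+O(\alpha\ell^{J-1}),
$$

uniformly over all lists and attribute laws. Lemma A2 completes the proof. ∎

### A2.4 The Extensions

**Proof of Corollary A1.** Apply Lemma A2 to all groups, with $\alpha_g=\alpha^2(2\kappa)^{-2|g|}$. Use $\min\{R_g,\alpha_g\}\le\sqrt{R_g\alpha_g}$, and then (4) with $\theta=1/2$. ∎

**Proof of Corollary A2.** Put $x=J^{-1}\log(1/\varepsilon)$ and $\theta=1/(2+x)$, and define $r$ by $r^{1-\theta}=\varepsilon\theta^J$. Keep the whole population and every group with $R_g>r$. An individual's assignment changes only if $R\le r$. By (A1), this has probability at most $\varepsilon$.

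Every group has $\mu(g)\ge2^{-J}$. So (4) shows that at most $(2/\theta)^Jr^{-\theta}$ groups have $R_g>r$. Finally,

$$
r^{-\theta}=\exp\left(J\,\frac{x+\log(2+x)}{1+x}\right)\le e^{2J}.
$$

This gives the stated size. ∎
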